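# The Optimal Bet Against Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel tests of conditional independence must cope with two unknown conditional means, and errors in estimating them cause false rejections. We determine how much evidence a valid test can collect when the noise is sub-Gaussian and each mean is known only to lie in a ball of a reproducing kernel Hilbert space. For every covariate sequence, pair of kernels and conditional cross-covariance $\Gamma$, an explicit semidefinite program gives a number $V(\Gamma)$. A self-normalized bilinear bet, which estimates neither mean, is exactly valid and has expected log-wealth at least $V(\Gamma)$. No bet that is valid given the covariates can guarantee more than $\bar V+19\sqrt{\bar V}+9$, where $\bar V=V\big(\frac{1+\rho}{1-\rho}\Gamma\big)$ and $\rho\le\frac12$ bounds the conditional covariances. These bounds are dimension-free, and they match with the sharp constant for weak dependence. We obtain an anytime-valid test whose stopping time is optimal in the same sense, and which learns an unknown $\Gamma$ at an additive cost. We also give a sharp threshold below which dependence can be hidden, and kernels for which correlating regression residuals fails while the optimal bet succeeds.

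## 1 Introduction

How many price quotes must an auditor collect to show that an insurer uses a protected attribute beyond what risk explains? How long must two groups of neurons be recorded before their coupling can be told apart from a shared stimulus? How much of that wait is caused by ignorance of the confounding? Each question asks how quickly observations $(A,B,C)$ can supply evidence against *conditional independence* (CI), the hypothesis $A\perp\!\!\!\perp B\mid C$.

Without assumptions they supply none (Shah & Peters, 2020). Even pointwise asymptotic validity is incompatible with consistency (Sutherland, 2026). At the other extreme lies the Model-X assumption that the law of $A\mid C$ is known (Candès et al., 2018). The best bet against a given alternative then earns the conditional mutual information per observation (Grünwald, Henzi & Lardy, 2024).

Kernel tests (Zhang et al., 2011; He et al., 2025) work between these extremes, with conditional means that are regular but unknown. He & Sutherland (2026) brought them to sequential testing. They fit both means online, normalize the payoff so that weak signals still produce growth, and tune the bet by maximizing an empirical log-wealth. Their Type I error bound contains a factor exponential in the accumulated drift. Their work raises the question we study: *given the two regression kernels, what is the largest wealth an exactly valid bet can guarantee, and which bet attains it?*

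We answer it for each covariate sequence and pair of kernels separately, with no condition on their spectra or on how they align. The answer is the value of a convex program built from the Gram matrices (Theorem 4.1). The upper and lower bounds differ by a factor $1+O(\rho)$ in the strength of the dependence and by a square-root remainder. The same program determines when a sequential test can stop (Corollary 4.5).

The main difficulty is that the two Gram matrices and the cross-covariance need not commute. The coordinatewise arguments behind classical sharp minimax theorems are therefore unavailable. We replace them with matrix identities that hold at the saddle point of the program.

## 2 Background

### 2.1 Wealth as Evidence

An *e-value* is a statistic $E\ge0$ with expectation at most one under every null law. It is the return on a unit bet against the null. We judge it by its worst-case expected logarithm over the alternative, the GROW criterion of Grünwald, de Heide & Koolen (2024). A sequential test has level $\alpha$ if its probability of ever rejecting a true null is at most $\alpha$.

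We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

### 2.2 A Kernel Model Without Model-X

We condition on the covariate sequence $c_1,c_2,\dots$, which is arbitrary. Validity in this sense implies validity for an i.i.d. stream with any law of $C$. We observe independent pairs $(X_i,Y_i)\in\mathbb R^{d_A}\times\mathbb R^{d_B}$, where $X_i$ and $Y_i$ are $A_i$ and $B_i$ or fixed features of them. The model has two conditions.

- **Means.** $\mathbb EX_i=\mu_A(c_i)$ and $\mathbb EY_i=\mu_B(c_i)$, where $\mu_A,\mu_B$ lie in the unit balls of two given vector-valued reproducing kernel Hilbert spaces. Other radii are absorbed into the kernels.
- **Noise.** $\mathbb E\exp(u^\top(X_i-\mathbb EX_i))\le e^{|u|^2/2}$ for all $u$, and likewise for $Y_i$. By Hoeffding's lemma, features of norm at most one satisfy this.

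The null $H_0$ consists of the laws in the model with $X_i$ independent of $Y_i$ for each $i$. A *profile* is a function $\gamma$ from covariates to $d_A\times d_B$ matrices with $\rho:=\sup_c\|\gamma(c)\|\le\frac12$. The alternative $H_1(\gamma)$ consists of the laws in the model with $\operatorname{Cov}(X_i,Y_i)=\gamma(c_i)$.

At time $t$, stack the observations into vectors $X$ and $Y$. If $K_A,K_B$ are the Gram matrices, the means $f=\mathbb EX$ and $g=\mathbb EY$ range exactly over the ellipsoids
$$
F=\{K_A^{1/2}u:|u|\le1\},\qquad G=\{K_B^{1/2}v:|v|\le1\}.
$$
The cross-covariance of $X$ and $Y$ is the block-diagonal matrix $\Gamma=\operatorname{diag}(\gamma(c_1),\dots,\gamma(c_t))$.

### 2.3 Earlier Guarantees and Their Limits

**Sequential tests.** Grünwald, Henzi & Lardy (2024), He & Sutherland (2026) and Reyero-Lobo et al. (2026) bound the inflation of Type I error caused by an estimated conditional. Ram & Ramdas (2026) characterize the limiting growth rate for general i.i.d. nulls. A limiting rate does not measure the initial period in which the unknown means can imitate dependence, and that period can dominate the stopping time.

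**Minimax theory.** Neykov et al. (2021) and Kim et al. (2022) give separation rates for CI over smoothness classes. Closest to our setting, Park & Jung (2026) study testing and estimation of a weighted covariance with unknown means. They give criteria that are accurate up to constant factors and become semidefinite programs for ellipsoids. Juditsky & Nemirovski (2016) compute quadratic detectors by convex programming, without a general optimality guarantee. To our knowledge, no earlier result gives the sharp constant for arbitrary kernels and covariates.

**Ideas we borrow.** Gaussian least favorable priors on ellipsoids go back to Pinsker (1980); see also Donoho & Nussbaum (1990) and Ermakov (1991) for quadratic functionals and testing. Juditsky & Nemirovski (2018) obtain such a prior from the dual of a semidefinite program. Imitating conditional covariance by correlated random means is familiar from Robins et al. (2009).

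## 3 Methodology

**A symmetric self-normalized payoff.** A bet is specified by a matrix $M$ of the same shape as $\Gamma$. It may depend on the covariates but not on $X$ or $Y$. Define
$$
b(M)=\max_{f\in F,\,g\in G}\Big\{f^\top Mg+\tfrac14|M^\top f|^2+\tfrac14|Mg|^2\Big\},
$$
$$
E_M=\exp\Big(X^\top MY-\tfrac14|M^\top X|^2-\tfrac14|MY|^2-b(M)\Big).
$$
Apart from the constant $b(M)$, this is the geometric mean of two exponential bets of the kind used for self-normalized processes (de la Peña et al., 2004). One bets on $X$ given $Y$, and the other on $Y$ given $X$. The off-diagonal blocks of $M$ cancel the effect of the means, so no regression is fitted.

**Choosing the matrix.** Let
$$
\Phi_\Gamma(M)=\langle M,\Gamma\rangle-\tfrac12\|M\|_F^2-2b(M),\qquad V(\Gamma)=\max_M\Phi_\Gamma(M).\tag{1}
$$
The three terms are the gain from dependence, the cost of noise and the cost of the unknown means. The function $b$ is convex and nonnegative, with $b(0)=0$. Hence $V\ge0$, and there is a unique maximizer $M(\Gamma)$. Strong concavity gives
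$$
\Phi_\Gamma(N)\le V(\Gamma)-\tfrac12\|N-M(\Gamma)\|_F^2\quad\text{for all }N.\tag{2}
$$
Appendix A.2 writes (1) as a semidefinite program.

**From one bet to a wealth process.** Write $V_t(\gamma)$ for the value of (1) at time $t$, with $V_0=0$. Padding $M$ with zeros leaves $\Phi_\Gamma(M)$ unchanged, so $V_t(\gamma)$ is nondecreasing in $t$.

For $j\ge0$, let $t_j$ be the first time at which $V_t(\gamma)\ge j$. Let $M_j$ be the maximizer at that time, and put $s_j=1-(j+1)^{-1/2}$. Define
$$
W_t^\gamma=\sum_{j:\,t_j\le t}\frac{E_{s_jM_j}}{(j+1)(j+2)},
$$
where the $j$th bet uses the first $t_j$ observations. The term $j=0$ equals $\frac12$. This is a time mixture (Ramdas & Wang, 2025) whose schedule is set by the covariates.

**Learning the dependence.** For a prior $\pi$ on profiles, we use the wealth and stopping rule
$$
W_t=\int W_t^{\gamma'}\,\pi(d\gamma'),\qquad \tau=\inf\{t:W_t\ge1/\alpha\}.
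$$
The maximizer of (1) is continuous in $(\Gamma,K_A,K_B)$, so these quantities are measurable.

## 4 Theoretical Analysis

We state the main theorem, describe the three steps of its converse, and then turn to stopping times. Full proofs are in Appendices A and B.

### 4.1 The Largest Attainable Wealth

**Theorem 4.1 (Optimal Bet).** *Fix the kernels, the covariates, a time $t$ and a profile $\gamma$. Put $\bar V=V\big(\frac{1+\rho}{1-\rho}\Gamma\big)$.*

*(a) Every $E_M$ is an e-value for $H_0$, and $\mathbb E_Q\log E_M\ge\Phi_\Gamma(M)$ for all $Q\in H_1(\gamma)$.*

*(b) For every e-value $E$ for $H_0$ based on the first $t$ observations, some $Q\in H_1(\gamma)$ satisfies*
$$
\mathbb E_Q(\log E-\bar V)_+\le19\sqrt{\bar V}+9 .
$$

*In particular,*
$$
V(\Gamma)\ \le\ \sup_E\ \inf_{Q\in H_1(\gamma)}\mathbb E_Q\log E\ \le\ \bar V+19\sqrt{\bar V}+9 .
$$

Part (b) allows randomized $E$, and uses its validity only under standard Gaussian noise. So even exact knowledge that the noise is Gaussian gives no first-order advantage against weak dependence.

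The proof never uses the block structure of $\Gamma$. It therefore also covers the Oracle and Pretrained settings of He & Sutherland (2026). If $\mu_A$ is known, subtract it and set $K_A=0$. If auxiliary $(A,C)$ pairs are available, append them to $X$ and add zero rows to $\Gamma$.

### 4.2 Least Favorable Means

Let $\mathcal S_A=\{K_A^{1/2}ZK_A^{1/2}:Z\succeq0,\ \operatorname{tr}Z\le1\}$, and define $\mathcal S_B$ in the same way. For a rectangular matrix $N$, write
$$
[N]=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}.
$$
The first step extracts covariance matrices for the means from the dual of (1).

**Lemma 4.2 (Saddle Point).** *Let $\|\Gamma\|\le\rho\le\frac12$, $M=M(\Gamma)$ and $V=V(\Gamma)$. There are $\Sigma_A\in\mathcal S_A$, $\Sigma_B\in\mathcal S_B$ and $\Pi$ for which*
$$
S_\pm=\begin{pmatrix}\Sigma_A&\pm\Pi\\\pm\Pi^\top&\Sigma_B\end{pmatrix}\succeq0
$$
*and the following hold, where $q(N)=\|N\|_F^2+\operatorname{tr}(N^\top\Sigma_AN)+\operatorname{tr}(N\Sigma_BN^\top)$.*

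1. *$D:=\Gamma-2\Pi=M+\Sigma_AM+M\Sigma_B$, and $q(M)=2V$.*
2. *$S_+[M]S_-=0$.*
3. *Both $\Sigma_A^{1/2}M(I+\Sigma_B)^{1/2}$ and $(I+\Sigma_A)^{1/2}M\Sigma_B^{1/2}$ have operator norm at most $\rho/2$.*
4. *$I+S_-\preceq6(I+S_+)$ and $\|M\|\le3$.*

The second step draws the mean vector $h=(f,g)$ from $\mathcal N(0,S_+)$ under the null and from $\mathcal N(0,S_-)$ under the alternative. The null means imitate dependence, and the alternative means cancel it. With Gaussian noise, $z=(X,Y)$ then has covariance
$$
\Sigma_0=I+S_+\qquad\text{or}\qquad\Sigma_1=I+[\Gamma]+S_-=\Sigma_0+[D].
$$
Under the null prior, the posterior of $h$ is $\mathcal N(\Lambda z,\Lambda)$, where $\Lambda=S_+\Sigma_0^{-1}$.

**Lemma 4.3 (Gaussian Comparison).** *Let $L$ be the log density ratio of $\mathcal N(0,\Sigma_1)$ to $\mathcal N(0,\Sigma_0)$. Let $z\sim\mathcal N(0,\Sigma_1)$ and $h_0=\Lambda z+\Lambda^{1/2}w$, where $w$ is an independent standard Gaussian vector. Then*
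$$
\mathbb EL(z)\le\frac{V}{(1-\rho)^2},\qquad\operatorname{Var}L(z)\le12V,\qquad\operatorname{Cov}(h_0)\preceq(1+\rho)S_+ .
$$

The last bound says that the null can explain data from the alternative with almost no increase in the norms of its means.

The third step restricts both priors to $F\times G$. The usual argument needs their norms to concentrate, which fails for general kernels. We use the Gaussian correlation inequality and reverse hypercontractivity instead, and lose only the remainder in Theorem 4.1.

### 4.3 Anytime Validity and Stopping Times

Define the cost of learning the profile by
$$
R_t(\gamma)=-\log\int\exp\Big(-\sum_{i\le t}\|\gamma(c_i)-\gamma'(c_i)\|_F^2\Big)\pi(d\gamma').
$$
It vanishes when $\pi$ is the point mass at $\gamma$, and it does not involve the regression kernels.

**Theorem 4.4 (Sequential Wealth).** *Under $H_0$, $\mathbb E\sup_tW_t\le1$, so $\tau$ has level $\alpha$ over the infinite horizon. For every profile $\gamma$, every $Q\in H_1(\gamma)$ and every $t$,*
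$$
\mathbb E_Q\big(V_t(\gamma)-R_t(\gamma)-\log W_t\big)_+\le\kappa\big(\sqrt{V_t(\gamma)}+1\big),
$$
*where $\kappa$ depends only on $d_A+d_B$.*

**Corollary 4.5 (Optimal Stopping).** *Let $\ell=\log(1/\alpha)$, and let $\bar V_t$ be $\bar V$ at time $t$. Let $\tau'$ be any level-$\alpha$ sequential test of $H_0$. Each of the following holds when its denominator is positive:*
$$
\sup_{Q\in H_1(\gamma)}Q(\tau>t)\le\frac{\kappa(\sqrt{V_t}+1)}{V_t-R_t-\ell},\qquad
\inf_{Q\in H_1(\gamma)}Q(\tau'\le t)\le\frac{19\sqrt{\bar V_t}+9}{\ell-\bar V_t}.
$$

*Proof.* Apply Markov's inequality to Theorem 4.4, and to Theorem 4.1(b) with $E=\mathbf 1\{\tau'\le t\}/\alpha$. ∎

Fix $\varepsilon>0$ and let $\alpha\to0$. Our test has stopped with probability tending to one once $V_t\ge(1+\varepsilon)(\ell+R_t)$. Every valid test has worst-case power tending to zero while $\bar V_t\le(1-\varepsilon)\ell$. Both statements are uniform over kernels, covariates and profiles.

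For scalar features, one natural prior is a Gaussian process with a third kernel $k_C$, clipped to $[-\frac12,\frac12]$. Clipping can only bring $\gamma'$ closer to $\gamma$. A Gaussian integral then gives the familiar bound (cf. Seeger et al., 2008)
$$
R_t(\gamma)\le\tfrac12\|\gamma\|_{k_C}^2+\tfrac12\log\det(I+2K_C).
$$
Thus the regression kernels determine the available evidence, and the conditioning kernel contributes an additive learning cost.

## 5 Examples

We evaluate the program in four situations. The proofs are in Appendix C.

**Bounded kernels.** With both means known, $V=\frac12\|\Gamma\|_F^2$. Bounded kernels lose at most a square-root term, whatever their eigenvalue decay.

**Proposition 5.1.** *If $\operatorname{tr}K_A,\operatorname{tr}K_B\le tr_0^2$ for some $r_0>0$, then*
$$
\tfrac12\|\Gamma\|_F^2-4r_0\rho^{3/2}\sqrt t\ \le\ V(\Gamma)\ \le\ \tfrac12\|\Gamma\|_F^2 .
$$

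Suppose that the kernels are bounded, the covariates are i.i.d., and $\pi$ charges each member of a countable $L^2(P_C)$-dense set of profiles. The strong law gives $V_t/t\to\frac12\mathbb E\|\gamma(C)\|_F^2$ and $R_t/t\to0$. So $\tau$ has power one against every profile that is not almost surely zero.

**Hidden dependence.** The program also shows exactly when $V$ vanishes, which quantifies the obstruction of Shah and Peters.

**Proposition 5.2.** *Suppose the features are scalar and $K_A,K_B$ have least eigenvalues $\lambda_A,\lambda_B>0$. Put $\eta=\|K_A^{-1/2}\Gamma K_B^{-1/2}\|_1$. If $\eta\le2$, then $V(\Gamma)=0$. Otherwise,*
$$
V(\Gamma)\ge\frac{(\eta-2)^2\lambda_A\lambda_B}{2(t+\lambda_A+\lambda_B)} .
$$

For instance, take the regular grid of $t=m^d$ points on the torus, with $m$ odd, and let $\Gamma=\rho I$. Let $\mu_A$ range over real trigonometric polynomials with frequencies $|k|_\infty<m/2$ and coefficients satisfying $\sum_k(1+|k|)^{2s_A}|\theta_k|^2\le1$. Define the class of $\mu_B$ in the same way with $s_B$. Assume $s_A,s_B>0$ and $s:=s_A+s_B<d/2$.

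Both Gram matrices are diagonal in the Fourier basis, with eigenvalues $t(1+|k|)^{-2s_A}$ and $t(1+|k|)^{-2s_B}$. Hence $\eta=2$ at
$$
\rho_t^*=\frac{2t}{\sum_k(1+|k|)^s}\sim\frac{2\,t^{-s/d}}{\int_{[-1/2,1/2]^d}|x|^s\,dx}.
$$
At $\rho=(1+\varepsilon)\rho_t^*$ we have $V\gtrsim\varepsilon^2t^{1-2s/d}\to\infty$, so both error probabilities can tend to zero. At $\rho=(1-\varepsilon)\rho_t^*$ we eventually have $\bar V=0$, so tests with vanishing level have vanishing worst-case power. The exponent is familiar from fixed-design variance estimation (Cai et al., 2009). The theorem gives the exact constant of the transition.

**A common kernel.** When everything commutes, the bet has a closed form.

**Proposition 5.3.** *Let $\Gamma=\rho I$ and $K_A=K_B=\sum_ka_ke_ke_k^\top$, with $(e_k)$ orthonormal and $a_k>0$. Then $M(\Gamma)=\sum_km_ke_ke_k^\top$, where*
$$
m_k=\min\big\{\rho,\ \sqrt{1+2\lambda/a_k}-1\big\}
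$$
*and $\lambda\ge0$ maximizes $\sum_k(\rho m_k-m_k^2/2)-2\lambda$.*

For $\lambda>0$ this filter decays like $1/a_k$. The product of two ridge residuals gives a filter that decays like $1/a_k^2$.

**Misaligned kernels.** A weighted covariance of in-sample kernel regression residuals equals $X^\top MY$, where
$$
M=\varphi(K_A)\operatorname{diag}(w)\,\psi(K_B)\tag{3}
$$
for scalar functions $\varphi,\psi$. This covers ridge regression, spectral cut-off and early stopping.

**Proposition 5.4.** *Fix $\rho\in(0,\frac12]$, and let $t=2m$ and $\Gamma=\rho I$. There are Gram matrices for which $V(\Gamma)\ge(\frac12-o(1))\rho^2\sqrt m$, while every $M$ of the form (3) has $\Phi_\Gamma(M)\le0$ and $\mathbb E_QX^\top MY=0$ for some alternative $Q$.*

No choice of regularization or weights repairs the residual statistic in this example.

## 6 Discussion

In the kernel model, one convex program gives both an exactly valid bet and a limit on what any valid bet can earn. For weak dependence and large evidence, the two agree to first order.

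The converse has a definite scope. It concerns tests that are valid given the covariates, and the worst case over the means. Its least favorable noise is Gaussian, so a test that exploits further structure, such as binary outcomes, may do better. We have not optimized its numerical constants, and it is informative about power only at small $\alpha$. We do not claim that the learning cost $R_t$ is optimal.

Validity holds at every $\alpha$ and every sample size, but it requires bounds on the two norms and on the noise scale. Finding sharp constants for classes that are not ellipsoids, such as Hölder balls, remains open.

## References

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Cai, T. T., Levine, M. & Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* 100.

Candès, E., Fan, Y., Janson, L. & Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B* 80.

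de la Peña, V., Klass, M. & Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.

Donoho, D. & Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* 6.

Ermakov, M. (1991). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35.

Grünwald, P., de Heide, R. & Koolen, W. (2024). Safe testing. *JRSS B* 86.

Grünwald, P., Henzi, A. & Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. *JASA* 119.

He, Z., Pogodin, R., Li, Y., Deka, N., Gretton, A. & Sutherland, D. J. (2025). On the hardness of conditional independence testing in practice. arXiv:2512.14000.

He, Z. & Sutherland, D. J. (2026). Sequential kernel-based conditional independence testing via adaptive betting. arXiv:2606.18993.

Juditsky, A. & Nemirovski, A. (2016). Hypothesis testing via affine detectors. arXiv:1604.02576.

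Juditsky, A. & Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46.

Kim, I., Neykov, M., Balakrishnan, S. & Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces* 9.

Neykov, M., Balakrishnan, S. & Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Park, Y. & Jung, H. (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.

Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Ram, A. & Ramdas, A. (2026). The optimal betting wealth growth rate. arXiv:2604.25280.

Ramdas, A. & Wang, R. (2025). *Hypothesis Testing with E-values*.

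Reyero-Lobo, A., Meziu, M., Arias, S. U. & Grünwald, P. (2026). Sequential conditional independence testing with machine learning models. arXiv:2610.11388.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.

Seeger, M., Kakade, S. & Foster, D. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inf. Theory* 54.

Shah, R. & Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Zhang, K., Peters, J., Janzing, D. & Schölkopf, B. (2011). Kernel-based conditional independence test and application in causal discovery. *UAI*.

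## Appendix A. Proof of Theorem 4.1

### A.1 Validity and Growth

Under $H_0$, the vectors $X$ and $Y$ are independent and sub-Gaussian. Integrating first over $X$ and then over $Y$,
$$
\mathbb Ee^{X^\top MY-|MY|^2/2}\le\mathbb Ee^{f^\top MY}\le e^{f^\top Mg+|M^\top f|^2/2}.
$$
In the other order,
$$
\mathbb Ee^{X^\top MY-|M^\top X|^2/2}\le e^{f^\top Mg+|Mg|^2/2}.
$$
The Cauchy–Schwarz inequality now gives $\mathbb EE_M\le1$.

Under $Q\in H_1(\gamma)$, the covariance matrices of $X$ and $Y$ are at most $I$. Hence
$$
\mathbb E_Q\log E_M\ge\langle M,\Gamma\rangle-\tfrac12\|M\|_F^2-b(M)+\Big\{f^\top Mg-\tfrac14|M^\top f|^2-\tfrac14|Mg|^2\Big\}.\tag{4}
$$
Since $-g\in G$, the expression in braces is at least $-b(M)$. This proves part (a).

### A.2 The Moment Set

Let $\mathcal S$ be the compact convex set of matrices $S\succeq0$ whose diagonal blocks lie in $\mathcal S_A$ and $\mathcal S_B$. We claim that
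$$
\mathcal S=\operatorname{conv}\{hh^\top:h\in F\times G\}.
$$
The inclusion $\supseteq$ is clear. For the other, put $K=\operatorname{diag}(K_A,K_B)$ and write $S=K^{1/2}ZK^{1/2}$, where $Z\succeq0$ has block traces $a,a'\le1$. If one trace vanishes, diagonalize the other block.

Otherwise, $Z^{1/2}\operatorname{diag}(I/a,-I/a')Z^{1/2}$ has trace zero, so its diagonal vanishes in some orthonormal basis $(e_k)$. The vectors $(u_k,v_k)=Z^{1/2}e_k$ then satisfy $|u_k|^2/a=|v_k|^2/a'=:p_k$, and $\sum_kp_k=1$. For $p_k>0$, the vector $h_k=K^{1/2}(u_k,v_k)/\sqrt{p_k}$ lies in $F\times G$. Since $S=\sum_kp_kh_kh_k^\top$, the claim follows.

Consequently,
$$
2b(M)=\max_{S\in\mathcal S}\big\langle[M]+\tfrac12[M]^2,\,S\big\rangle.\tag{5}
$$
By semidefinite duality, this is the least value of $\nu_A+\nu_B$ over $\nu_A,\nu_B\ge0$ such that
$$
K^{1/2}\big([M]+\tfrac12[M]^2\big)K^{1/2}\preceq\operatorname{diag}(\nu_AI,\nu_BI).
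$$
A Schur complement turns this constraint into a linear matrix inequality in $(M,\nu_A,\nu_B)$.

### A.3 Proof of Lemma 4.2

*Item 1.* Denote the blocks of $S\in\mathcal S$ by $\Sigma_A,\Sigma_B,\Pi$. By (5),
$$
V=\max_M\min_{S\in\mathcal S}\big\{\langle M,\Gamma-2\Pi\rangle-\tfrac12q(M)\big\}.
$$
The objective is strongly concave in $M$ and affine in $S$, and $\mathcal S$ is compact and convex. So there is a saddle point $(M,S_+)$, with $M=M(\Gamma)$. Setting the gradient in $M$ to zero gives the formula for $D$. Then $\langle M,D\rangle=q(M)$, so $V=q(M)/2$. With $J=\operatorname{diag}(I,-I)$, we have $S_-=JS_+J\succeq0$.

*Item 2.* For fixed diagonal blocks, the feasible $\Pi$ are exactly the matrices $\Sigma_A^{1/2}U\Sigma_B^{1/2}$ with $\|U\|\le1$. At the saddle point, $U$ maximizes $\langle N,U\rangle$, where $N=\Sigma_A^{1/2}M\Sigma_B^{1/2}$.

Take a singular value decomposition $N=\sum_k\sigma_ku_kv_k^\top$ with $\sigma_k>0$. Maximality forces $Uv_k=u_k$ and $U^\top u_k=v_k$. Thus
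$$
UN^\top\succeq0,\qquad[U][N]=[N][U],\qquad[U][N][U]=[N].
$$
Let $\bar S=\operatorname{diag}(\Sigma_A,\Sigma_B)$. Then $S_\pm=\bar S^{1/2}(I\pm[U])\bar S^{1/2}$, and so
$$
S_+[M]S_-=\bar S^{1/2}(I+[U])[N](I-[U])\bar S^{1/2}=0 .
$$

*Item 3.* Put $\Theta=M(I+\Sigma_B)M^\top$. Multiplying item 1 on the right by $M^\top\Sigma_A$ gives
$$
\Gamma M^\top\Sigma_A=2\Sigma_A^{1/2}UN^\top\Sigma_A^{1/2}+\Theta\Sigma_A+\Sigma_AMM^\top\Sigma_A .
$$
The first matrix on the right is positive semidefinite. For any unit vector $x$, with $y=M^\top\Sigma_Ax$, it follows that
$$
x^\top\Theta\Sigma_Ax\le\rho|y|-|y|^2\le\rho^2/4 .
$$
Each eigenvalue of $\Sigma_A^{1/2}\Theta\Sigma_A^{1/2}$ is a real eigenvalue of $\Theta\Sigma_A$. Taking $x$ to be a corresponding eigenvector shows that it is at most $\rho^2/4$. This is the first bound. The second follows by exchanging $A$ and $B$. In particular,
$$
\|\Sigma_A^{1/2}M\|,\quad\|M\Sigma_B^{1/2}\|,\quad\|N\|\ \le\ \rho/2 .\tag{6}
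$$

*Item 4.* Put $T_A=(I+\Sigma_A)^{-1/2}$ and $T_B=(I+\Sigma_B)^{-1/2}$. Let $\tilde\Pi=T_A\Pi T_B$, $\tilde M=T_AMT_B$ and $\omega=\|\tilde\Pi\|$. The matrices $T_A\Sigma_A^{1/2}$ and $T_B\Sigma_B^{1/2}$ are contractions. By item 1 and (6),
$$
\|2\tilde\Pi+\tilde M\|=\|T_A(\Gamma-\Sigma_AM-M\Sigma_B)T_B\|\le2\rho ,
$$
$$
\|\tilde\Pi^\top\tilde M\|=\|(T_B\Sigma_B^{1/2})\,U^\top T_A^2\,(\Sigma_A^{1/2}M)\,T_B\|\le\rho/2 .
$$
Therefore $2\omega^2\le2\rho\omega+\rho/2\le\omega+\frac14$, which gives $\omega<0.7$. Since
$$
I+S_\pm=(I+\bar S)^{1/2}(I\pm[\tilde\Pi])(I+\bar S)^{1/2}
$$
and $1.7/0.3<6$, we obtain $I+S_-\preceq6(I+S_+)$.

Finally, $M=\tilde M+(I-T_A)M+T_AM(I-T_B)$, while $(I-T_A)^2\preceq\Sigma_A$ and $(I-T_B)^2\preceq\Sigma_B$. So (6) gives $\|M\|\le(2\omega+2\rho)+\rho\le3$. ∎

### A.4 Proof of Lemma 4.3

*The mean.* Consider the covariance matrices
$$
\Xi_\pm=(1-\tfrac\rho2)I\mp\tfrac12[\Gamma]+S_\pm\ \succeq\ (1-\rho)(I+S_\pm).
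$$
Adding independent Gaussian noise with covariance $(\rho I+[\Gamma])/2\succeq0$ turns $\Xi_+$ into $\Sigma_0$ and $\Xi_-$ into $\Sigma_1$. By data processing,
$$
\mathbb EL\le k:=\mathrm{KL}\big(\mathcal N(0,\Xi_-)\,\|\,\mathcal N(0,\Xi_+)\big).
$$
Conjugation by $J$ exchanges $\Xi_+$ and $\Xi_-$. So the reverse divergence also equals $k$, and $\Xi_+^{-1}-\Xi_-^{-1}=[M']$ for some $M'$. Also $\Xi_--\Xi_+=[D]=\Xi_+[M']\Xi_-$. Adding the two divergences gives
$$
4k=2\langle M',D\rangle=\operatorname{tr}\big([M']\Xi_+[M']\Xi_-\big).
$$
For every $M'$ we have the identity
$$
\operatorname{tr}\big([M'](I+S_+)[M'](I+S_-)\big)=2q(M')+\operatorname{tr}\big([M']S_+[M']S_-\big),\tag{7}
$$
whose last term is nonnegative. Hence $2k\ge(1-\rho)^2q(M')$. By item 1 and the Cauchy–Schwarz inequality for $q$,
$$
4k^2=\langle M',D\rangle^2\le q(M')\,q(M)\le\frac{4kV}{(1-\rho)^2}.
$$

*The variance.* Let $\Psi=\Sigma_0[M](I+S_-)$. By items 2 and 1,
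$$
\tfrac12(\Psi+\Psi^\top)=[M]+\bar S[M]+[M]\bar S=[D].
$$
The variance formula for Gaussian quadratic forms and item 4 give
$$
\operatorname{Var}L=\tfrac12\big\|\Sigma_0^{-1/2}[D]\Sigma_0^{-1/2}\big\|_F^2
\le\tfrac12\big\|\Sigma_0^{1/2}[M](I+S_-)\Sigma_0^{-1/2}\big\|_F^2
\le3\big\|\Sigma_0^{1/2}[M](I+S_-)^{1/2}\big\|_F^2 .
$$
By (7) and item 2, the last expression equals $6q(M)=12V$.

*The posterior.* We have $\operatorname{Cov}(h_0)=\Lambda\Sigma_1\Lambda+\Lambda=S_++\Lambda[D]\Lambda$. The matrix $\Lambda[D]\Lambda$ is the symmetric part of $\Lambda\Psi\Lambda$. By item 2,
$$
\Lambda\Psi\Lambda=S_+[M]\Lambda=S_+^{1/2}\Big(S_+^{1/2}[M]S_+^{1/2}\,\Sigma_0^{-1}\Big)S_+^{1/2}.
$$
Since $S_+\preceq2\bar S$, the matrix in parentheses has norm at most $2\|N\|$, which is at most $\rho$ by (6). So $\Lambda[D]\Lambda\preceq\rho S_+$. ∎

### A.5 Restricting the Priors

We use three published facts about finite-dimensional centered Gaussian vectors.

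- **Median and mean** (Kwapień, 1994). For a convex integrable function $\phi$, $\Pr(\phi(x)\le\mathbb E\phi(x))\ge\frac12$.
- **Gaussian correlation** (Royen, 2014). For closed, convex, origin-symmetric sets $\mathcal A_1,\mathcal A_2$, $\Pr(x\in\mathcal A_1\cap\mathcal A_2)\ge\Pr(x\in\mathcal A_1)\Pr(x\in\mathcal A_2)$.
- **Reverse hypercontractivity** (Borell, 1982). Let $(x_k,y_k)$ be independent Gaussian pairs with squared correlations at most $\theta<1$. For every Borel set $\mathcal A$,
$$
\mathbb E\log\Pr(y\in\mathcal A\mid x)\ge\frac{\log\Pr(y\in\mathcal A)}{1-\theta}.
$$
For equal correlations, this is Borell's inequality with exponents $1-\theta$ and $0$. Weakening a correlation can only increase the left side, by Jensen's inequality.

*Step 1: shrink the kernels.* Let $V^\circ$ be the value of (1) when both kernels are divided by $1+\rho$. This replaces $b(M)$ by $b(M)/(1+\rho)$, which is at least $b(M/(1+\rho))$ by convexity. Substituting $M/(1+\rho)$ for $M$ shows that $V^\circ\le V((1+\rho)\Gamma)$.

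For $s\ge1$ we have $b(sM)\le s^2b(M)$, because $f^\top Mg$ may be replaced by its absolute value in the definition of $b$. Hence $V(s\Gamma')\ge s^2V(\Gamma')$ for every matrix $\Gamma'$. Together these facts give
$$
V^\circ/(1-\rho)^2\le\bar V .
$$

Apply Lemmas 4.2 and 4.3 to the shrunken kernels. Generate the centered Gaussian triple
$$
h_1\sim\mathcal N(0,S_-),\qquad z\mid h_1\sim\mathcal N(h_1,I+[\Gamma]),\qquad h_0=\Lambda z+\Lambda^{1/2}w .
$$
Then $\mathbb EL(z)\le\bar V$ and $\operatorname{Var}L(z)\le12\bar V$.

*Step 2: select alternatives.* Let $\mathcal K=F\times G$, formed from the original kernels. For both $h_0$ and $h_1$, the covariance of the first block is at most $(1+\rho)\Sigma_A$. That block can therefore be written as $K_A^{1/2}u$, with $u$ Gaussian and $\mathbb E|u|^2\le1$. By Kwapień's inequality, it lies in $F$ with probability at least $\frac12$. The same holds for the second block and $G$. Royen's inequality gives
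$$
\Pr(h_1\in\mathcal K)\ge\tfrac14,\qquad\Pr(h_0\in\mathcal K\mid h_1\in\mathcal K)\ge\tfrac14 .
$$
A variable in $[0,1]$ with mean at least $\frac14$ is at least $\frac18$ with probability at least $\frac17$. So the event
$$
\Omega=\big\{h_1\in\mathcal K,\ \Pr(h_0\in\mathcal K\mid h_1)\ge\tfrac18\big\}
$$
has probability at least $1/28$. It depends only on $h_1$. Given $\Omega$, the law of $z$ is thus a mixture of members of $H_1(\gamma)$.

*Step 3: bound the posterior mass.* Put $r(z)=\Pr(h_0\in\mathcal K\mid z)$. Given $h_1$, write
$$
h_0=\Lambda h_1+\Lambda^{1/2}(x+w),\qquad x=\Lambda^{1/2}(z-h_1).
$$
Since $\Lambda\preceq I$, we have $\operatorname{Cov}(x)\preceq\frac32I$. In an eigenbasis of this covariance, the pairs $(x_k,x_k+w_k)$ are independent and have squared correlations at most $\frac35$. Also $r(z)=\Pr(h_0\in\mathcal K\mid x,h_1)$. On $\Omega$, Borell's inequality therefore gives
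$$
\mathbb E\big[\log(1/r(z))\mid h_1\big]\le\tfrac52\log8 .\tag{8}
$$

*Step 4: change measure.* Suppose that $z$ were drawn from $\mathcal N(0,\Sigma_0)$ instead, and $h_0$ from $z$ by the same rule. Then $z\mid h_0\sim\mathcal N(h_0,I)$, which is a null law whenever $h_0\in\mathcal K$. So $E\,r(z)$ would have mean at most one.

Under the actual law, it follows that $E':=E\,r(z)e^{-L(z)}$ has $\mathbb EE'\le1$. Hence $\mathbb E[E'\mid\Omega]\le28$. Moreover,
$$
(\log E-\bar V)_+\le\log(1+E')+|L-\mathbb EL|+\log(1/r(z)).
$$
Take expectations given $\Omega$. Jensen's inequality, the variance bound and (8) yield
$$
\mathbb E\big[(\log E-\bar V)_+\mid\Omega\big]\le\log29+\sqrt{28\cdot12\,\bar V}+\tfrac52\log8\le19\sqrt{\bar V}+9 .
$$
Some member of the mixture satisfies the same bound. This proves part (b). ∎

## Appendix B. Proof of Theorem 4.4

The process $W_t$ is nondecreasing. Its limit is a mixture of e-values with total weight at most one, because the times $t_j$ depend only on the covariates. This proves validity.

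For the growth bound, let $\kappa$ denote constants depending only on $d_A+d_B$. Fix $t$ and a second profile $\gamma'$. Write
$$
V=V_t(\gamma),\qquad V'=V_t(\gamma'),\qquad\Delta=\|\Gamma-\Gamma'\|_F,\qquad j=\lfloor V'\rfloor,\qquad s=s_j .
$$
Let $M$ be the $j$th matrix for $\gamma'$, padded with zeros. Then $\Phi_{\Gamma'}(M)\ge V'-1$. Also $\|M\|_F\le\sqrt{2V'}$ by (2), and $\|M\|\le3$ by Lemma 4.2.

*Using the wrong profile.* By (2), $\|M-M(\Gamma')\|_F\le\sqrt2$. With $a=\|M(\Gamma)-M(\Gamma')\|_F$, a second use of (2) gives
$$
\begin{aligned}
V-\Phi_\Gamma(M)&=\Phi_{\Gamma'}(M(\Gamma))-\Phi_{\Gamma'}(M)+\langle M(\Gamma)-M,\Gamma-\Gamma'\rangle\\
&\le1-\tfrac{a^2}2+(a+\sqrt2)\Delta\ \le\ \Delta^2+2 .
\end{aligned}
$$
Next, $\Phi_\Gamma(M)\le V'+\sqrt{2V'}\Delta$ and $j+1\ge V'$, so
$$
(1-s)\Phi_\Gamma(M)\le\sqrt{V'}+\sqrt2\Delta .
$$
Finally, $V\ge\Phi_\Gamma(M(\Gamma'))\ge V'-\sqrt{2V'}\Delta$, so $\sqrt{V'}\le\sqrt V+\sqrt2\Delta$.

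*Fluctuations.* We claim that
$$
\mathbb E_Q\big(s\Phi_\Gamma(M)-\log E_{sM}\big)_+\le\kappa\sqrt{j+1}.\tag{9}
$$
This is trivial if $sM=0$. Otherwise, put $h=\mathbb E_Qz$ and $v=|[M]h|^2+2\|M\|_F^2$. By (4) and $b(sM)\le sb(M)$,
$$
\mathbb E_Q\log E_{sM}\ge s\Phi_\Gamma(M)+s(1-s)v/4 .
$$
Up to a constant, $\log E_{sM}$ equals $\frac12z^\top Hz$, where $H=s(I-\frac s2[M])[M]$. Since $\|M\|\le3$, we have $|Hh|^2+\|H\|_F^2\le\frac{25}4s^2v$.

The vector $z-h$ consists of independent centered blocks of size $d_A+d_B$ with bounded fourth moments. Expanding the quadratic form over these blocks gives
$$
\operatorname{Var}_Q\log E_{sM}\le\kappa\big(|Hh|^2+\|H\|_F^2\big)\le\kappa s^2v .
$$
Apply the inequality $(x-y)_+\le x^2/(4y)$ with $x=\mathbb E_Q\log E_{sM}-\log E_{sM}$ and $y=s(1-s)v/4$. It bounds the left side of (9) by $\kappa/(1-s)=\kappa\sqrt{j+1}$.

*Mixing.* We have $\log W_t^{\gamma'}\ge\log E_{sM}-2\log(V'+2)$. Combining the preceding bounds,
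$$
\mathbb E_Q\big(V-\Delta^2-\log W_t^{\gamma'}\big)_+\le\kappa(\sqrt V+\Delta+1).
$$
Let $\nu(d\gamma')=e^{R_t-\Delta^2}\pi(d\gamma')$, which is a probability measure. Nonnegativity of $\mathrm{KL}(\nu\|\pi)$ gives $\int\Delta^2d\nu\le R_t$. Jensen's inequality gives
$$
\log W_t+R_t\ge\int\big(\log W_t^{\gamma'}+\Delta^2\big)\,d\nu .
$$
Hence $\mathbb E_Q(V-R_t-\log W_t)_+\le\kappa(\sqrt V+\sqrt{R_t}+1)$. This proves the theorem when $R_t\le V$. When $R_t>V$, the left side is at most $\log2$, because $W_t\ge\frac12$. ∎

## Appendix C. Proofs for the Examples

Let $\beta(M)=\|K_A^{1/2}MK_B^{1/2}\|$. As $(f,g)$ ranges over $F\times G$, the quantity $f^\top Mg$ fills the interval $[-\beta(M),\beta(M)]$. In particular, $b\ge\beta$. Bounding the three terms of $b$ separately and optimizing over nonnegative multiples of $M\neq0$ gives
$$
V(\Gamma)\ge\frac{\big(\langle M,\Gamma\rangle-2\beta(M)\big)_+^2}{2\big(\|M\|_F^2+\|K_A^{1/2}M\|^2+\|MK_B^{1/2}\|^2\big)}.\tag{10}
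$$

**Proof of Proposition 5.1.** The upper bound follows from $b\ge0$. For the lower bound, assume $\rho>0$. Let $P_A,P_B$ project away from the top $k$ eigenvectors of $K_A,K_B$, and put $M=P_A\Gamma P_B$. Then
$$
\langle M,\Gamma\rangle-\tfrac12\|M\|_F^2=\tfrac12\|M\|_F^2\ge\tfrac12\|\Gamma\|_F^2-k\rho^2 .
$$
Both $|P_Af|^2$ and $|P_Bg|^2$ are at most $tr_0^2/(k+1)$, so $2b(M)\le3\rho\,tr_0^2/(k+1)$. Take $k=\lfloor r_0\sqrt{3t/\rho}\rfloor$. The total loss is at most $2\sqrt3\,r_0\rho^{3/2}\sqrt t$. ∎

**Proof of Proposition 5.2.** Trace duality gives $\Phi_\Gamma(M)\le(\eta-2)\beta(M)$, which proves the first claim. For the second, let $U$ be the orthogonal polar factor of $K_A^{-1/2}\Gamma K_B^{-1/2}$, and use $M=K_A^{-1/2}UK_B^{-1/2}$ in (10). Here $\langle M,\Gamma\rangle=\eta$ and $\beta(M)=1$. The three terms in the denominator are at most $t/(\lambda_A\lambda_B)$, $1/\lambda_B$ and $1/\lambda_A$. ∎

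**Proof of Proposition 5.3.** The objective is invariant under conjugation by sign changes in the basis $(e_k)$. By uniqueness, the maximizer is diagonal in that basis. Its entries are nonnegative, since changing their signs affects only $\langle M,\Gamma\rangle$.

For such a matrix, the inequality $u_kv_k\le(u_k^2+v_k^2)/2$ gives $b(M)\le\max_ka_k(m_k+m_k^2/2)$. Equality holds at $f=g=\sqrt{a_k}\,e_k$ for a maximizing $k$. Impose $b(M)\le\lambda$, optimize each $m_k$ separately, and then optimize $\lambda$. ∎

**Proof of Proposition 5.4.** Identify $\mathbb R^t$ with $\mathbb R^2\otimes\mathbb R^m$, and let $O$ project onto the constants in $\mathbb R^m$. Set
$$
\sigma=m^{-1/4},\qquad u=(1,0),\qquad v=(\sigma,\sqrt{1-\sigma^2}),\qquad a=\rho(3+\sqrt m).
$$
Define the projections
$$
P_A=uu^\top\otimes(I-O)+I\otimes O,\qquad P_B=vv^\top\otimes(I-O)+I\otimes O .
$$
Let $K_A=aP_A+9t^2a(I-P_A)$, and define $K_B$ from $P_B$ in the same way. Using $M=uv^\top\otimes(I-O)$ in (10) gives
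$$
V\ge\frac{(\rho\sigma(m-1)-2a)_+^2}{2(m-1+2a)}=\big(\tfrac12-o(1)\big)\rho^2\sqrt m .
$$

Now let $M$ have the form (3), and write $\beta=\beta(M)$. Then $P_AMP_B=P_A\operatorname{diag}(w')P_B$, where $w'=\varphi(a)\psi(a)w$. This matrix has norm at most $\beta/a$.

Let $\bar w_1,\bar w_2$ be the averages of $w'$ over the two groups of $m$ coordinates. Both projections fix the indicator of each group, so $|\bar w_1|,|\bar w_2|\le\beta/a$. Since $P_BP_A=\sigma vu^\top\otimes(I-O)+I\otimes O$,
$$
|\operatorname{tr}(P_AMP_B)|=\big|\bar w_1\big(1+(m-1)\sigma^2\big)+\bar w_2\big|\le(2+\sqrt m)\beta/a .
$$
Each of $P_AM(I-P_B)$, $(I-P_A)MP_B$ and $(I-P_A)M(I-P_B)$ has norm at most $\beta/(3ta)$. Together they contribute at most $\beta/a$ to the trace. Thus $|\langle M,\Gamma\rangle|\le\rho(3+\sqrt m)\beta/a=\beta$.

It follows that $\Phi_\Gamma(M)\le0$. It also follows that some $(f,g)\in F\times G$ has $f^\top Mg=-\langle M,\Gamma\rangle$. The Gaussian alternative with these means has $\mathbb E_QX^\top MY=0$. ∎
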